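# A Phase Transition for Information-Directed Sampling with Many Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the Bayesian regret exponent of information-directed sampling (IDS) in Bernoulli bandits with many independent arms. Mean rewards are drawn from a beta distribution scaled to $[0,u]$ with $u<1$, so that an arm lies within $x$ of $u$ with probability of order $x^\beta$. Existing guarantees for IDS are vacuous once the number of arms exceeds the horizon $T$.

In this regime, we show that IDS attains the optimal regret $\Theta(T^{\beta/(\beta+1)})$ when $\beta>1$. When $\beta\le1$, regret $\tilde O(\sqrt T)$ is attainable, and IDS misses it by a polynomial factor. Its regret is linear for $\beta<1$. For $\beta=1$ it is $T^{\chi+o(1)}$, where $\chi$ is determined by a zero of a parabolic cylinder function and can take any value in $(1/2,1)$. For the uniform prior on $[0,1/2]$, $\chi\approx0.643$.

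## 1 Introduction

A decision-maker with more actions than it can try must decide when to keep testing a promising action and when to move to a new one. Identifying the best action is out of reach in such problems. Successful algorithms therefore usually restrict attention to a subset of the actions, or aim for one that is good enough.

Information-directed sampling, introduced by Russo and Van Roy [1], does neither. It weighs regret against information about the exactly optimal action. With $K$ arms, its expected regret is at most $\sqrt{KT\log(K)/2}$. The bound does not use independence of the arms, which holds in the Bernoulli experiments of [1]. With independent arms, other policies achieve regret that does not grow with $K$ at all. We ask how much of the dependence on $K$ can be removed for IDS.

The answer depends discontinuously on the prior. The table summarizes our results for $K\ge T$. Smaller values of $\beta$ mean that nearly optimal arms are more common.

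| Prior | Best policy | Thompson sampling | IDS |
|---|---|---|---|
| $\beta>1$ | $\Theta(T^{\beta/(\beta+1)})$ | $\Theta(T)$ | $\Theta(T^{\beta/(\beta+1)})$ |
| $\beta=1$ | $\tilde\Theta(\sqrt T)$ | $\Theta(T)$ | $T^{\chi+o(1)}$, with $\frac12<\chi<1$ |
| $\beta<1$ | $\tilde O(\sqrt T)$ | $\Theta(T)$ | $\Theta(T)$ |

When good arms are scarce, IDS is within a constant factor of Bayes-optimal. It needs no knowledge of the horizon, and it outperforms Thompson sampling by a polynomial factor even though the arms are independent.

When good arms are plentiful, IDS can abandon promising arms too early and stop improving. One fixed product prior then rules out every bound of the form $CK^aT^b$ with $a+b<1$. Thus neither exponent in the bound of [1] can be lowered without raising the other.

Uniform priors lie on the boundary between these cases. There IDS keeps testing an arm roughly as long as its $z$-score stays above a fixed level. The regret exponent is governed by the probability that a random walk stays above a square-root boundary. We compute this exponent exactly.

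## 2 Literature review

The guarantees for IDS in [1] rest on the information-ratio analysis of [2]. Kirschner and Krause [3] developed a frequentist version. Kirschner et al. [4] designed an information measure that makes it asymptotically optimal for a fixed action set. We use their observation that IDS incurs at most twice the regret of the greedy action. They also discuss approximations to the Bayesian information gain, which are related in spirit to our Proposition 2. Devraj, Van Roy and Xu [5] give an example with a large Shannon information ratio. Our lower bounds concern regret itself.

Berry et al. [6] initiated the study of Bernoulli bandits with infinitely many arms, and Bonald and Proutière [7] sharpened their results. Wang, Audibert and Munos [8] treat general tail exponents and allow $u<1$. The rates for the best policy in our table are theirs. Bayati et al. [9] analyze greedy policies with many arms through the probability that a random walk stays above a linear boundary. Our upper bounds also reduce regret to a survival probability. In our case the boundary is a square root, and it must first be derived from the information ratio.

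Russo and Van Roy [10] observe that Thompson sampling keeps drawing new arms when $K$ is large, and they propose learning a satisficing action instead. Arumugam and Van Roy [11] combine such targets with IDS. For the priors studied here, our results identify when IDS needs a modification and how much it loses without one.

Exit times from square-root boundaries were studied by Breiman [12] and by Greenwood and Perkins [13]. We use the one-sided result of Denisov et al. [14].

## 3 Problem formulation

Fix $u\in(0,1)$, $\gamma\ge1$ and $\beta>0$. There are $K\ge 2$ arms. Their means $\theta_a$ are independent, each with density proportional to
$$\theta^{\gamma-1}(u-\theta)^{\beta-1},\qquad 0<\theta<u.$$
Playing arm $a$ in period $t$ yields a Bernoulli$(\theta_a)$ reward $Y_{t,a}$. Let $A^*=\arg\max_a\theta_a$. A subscript $t$ on a probability, expectation or mutual information denotes conditioning on the history before period $t$. Define
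$$\Delta_t(a)=\mathbb E_t[\theta_{A^*}-\theta_a],\qquad g_t(a)=I_t(A^*;Y_{t,a}),$$
and extend both linearly to distributions over arms. IDS draws $A_t$ from a distribution $\pi_t$ that minimizes $\Psi_t(\pi)=\Delta_t(\pi)^2/g_t(\pi)$. Our results hold for every choice among minimizers. The expected regret of a policy is
$$\mathbb E[\mathrm{Regret}(T,\pi)]=\mathbb E\sum_{t=1}^T\Delta_t(A_t).$$

**Further notation.** Call $X_a=u-\theta_a$ the *shortfall* of arm $a$. Its prior distribution function $F$ satisfies $F(x)\asymp x^\beta$ on $[0,u]$. Let $v=u(1-u)$, let $\mathrm{kl}$ be the Bernoulli relative entropy, and put $d(m)=\mathrm{kl}(u,u-m)$.

The *state* of an arm consists of its number of observations $n$ and its number of successes $S$. For a given state, define:

- $m$, the posterior mean of the shortfall, and $\mu=u-m$;
- $w=S-nu$, with positive and negative parts $w^+$ and $w^-$;
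- $\Lambda(x)=(u-x)^S(1-u+x)^{n-S}/\mathbb E[\theta^S(1-\theta)^{n-S}]$, the density of the posterior with respect to the prior, where the expectation is over the prior;
- $L=\Lambda(0)$, and the *index* $\iota=L\,d(m)/m$.

We write $m_n,L_n,\iota_n,\dots$ for these quantities after $n$ observations of one arm. An untried arm has values $m_0$, $L_0=1$ and $\iota_0$.

We number arms in the order in which they are first tried. Since arms are i.i.d., we may draw $K$ independent pairs, each a mean and an infinite reward sequence, and attach the $j$th pair to the $j$th arm tried.

Positive constants $c$ and $C$ may change from line to line. They depend on the prior and on parameters explicitly fixed in a proof, but never on $K$ or $T$.

## 4 How IDS chooses among many arms

### 4.1 Motivation

We begin informally. When $K$ is large, an arm is optimal with posterior probability about $L/K$. If it is optimal, its mean is close to $u$. One observation of the arm therefore carries about $L\,d(m)/K$ units of information, at a regret of about $m$. The index measures information per unit of regret, and IDS compares it with the index $\iota_0$ of an untried arm.

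Suppose an arm has $n$ observations consistent with $\theta=u$. Then $m\asymp n^{-1/2}$, $L\asymp n^{\beta/2}$ and $d(m)\asymp m^2$, so
$$\iota\asymp n^{(\beta-1)/2}.$$
For $\beta>1$, a good arm becomes more attractive as it is tested. For $\beta<1$, even a perfect arm eventually has a lower index than an untried one. For $\beta=1$, the comparison depends on the $z$-score $z_n=w_n/\sqrt{nv}$ at every scale. The next two propositions provide the tools to make this precise.

### 4.2 The arms that IDS plays

Let $\delta_t=\min_a\Delta_t(a)$ and $\rho_t(a)=g_t(a)/\Delta_t(a)$.

**Proposition 1.** *In every period, IDS satisfies the following.*

*(a) $\Delta_t(\pi_t)\le2\delta_t$.*

*(b) If $\pi_t(b)>0$, then $\rho_t(b)\ge(1-\delta_t/\Delta_t(b))\,\rho_t(a)$ for every $a$.*

*(c) If $\pi_t(b)>0$ and $\Delta_t(a)\le\Delta_t(b)$, then $\rho_t(a)\le\rho_t(b)$.*

*(d) Arms with $\rho_t(a)\ge\frac14\max_b\rho_t(b)$ contribute at least a quarter of $\sum_a\pi_t(a)\Delta_t(a)$.*

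### 4.3 The information gain of one arm

Define $y$ by $F(y)=(\log K)^2/K$, so that $y\asymp((\log K)^2/K)^{1/\beta}$. Put $\bar y=y\log K$ and $\bar L=\max_{0\le x\le y}\Lambda(x)$.

**Proposition 2.** *Suppose $K$ is sufficiently large and at most $K/2$ arms have been tried before period $t$. Then every arm satisfies $m-2y\le\Delta_t(a)\le m$. Moreover, there is a number $B_t>0$ such that every arm with $m\ge\bar y$ satisfies*
$$\rho_t(a)/B_t\le(1+o(1))\,\bar L\,d(m)/m+o(1),\tag{1}$$
$$\rho_t(a)/B_t\ge(1-o(1))\,\iota\qquad\text{if } m\le m_0\text{ and }L\ge1.\tag{2}$$
*The $o(1)$ terms vanish as $K\to\infty$, uniformly over periods, histories and arms. In particular, an untried arm has $\rho_t(a)/B_t=\iota_0+o(1)$.*

## 5 Regret bounds

Each statement in this section holds for all sufficiently large $T$, uniformly over the stated range of $K$. Proofs are in the appendices.

### 5.1 Benchmarks

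The following comparisons are essentially known [8, 10]. We include short proofs for finite $K$.

**Proposition 3.** *If $K\ge T$, every policy has expected regret at least $cT^{\beta/(\beta+1)}$, and Thompson sampling has expected regret at least $cT$. If $\beta\le1$ and $K\ge\sqrt T\log^2T$, some policy has expected regret at most $C\sqrt T\log^2T$.*

### 5.2 Scarce good arms

**Proposition 4.** *If $\beta>1$ and $K\ge T$, then $\mathbb E[\mathrm{Regret}(T,\pi^{\rm IDS})]\le CT^{\beta/(\beta+1)}$.*

By Proposition 3, no policy improves on this by more than a constant factor.

### 5.3 Plentiful good arms

**Proposition 5.** *If $\beta<1$ and $K\ge T$, then $\mathbb E[\mathrm{Regret}(T,\pi^{\rm IDS})]\ge cT$.*

**Example 1 (better arms, worse regret).** Take $u=1/2$ and $\gamma=1$. With $\beta=1.01$, IDS has regret $O(T^{0.503})$. With $\beta=0.99$, every arm is stochastically better, and IDS has linear regret.

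### 5.4 The critical case

Let $h=\phi/(1-\Phi)$ be the hazard rate of the standard normal distribution. Its derivative $h'(z)=h(z)(h(z)-z)$ increases strictly from $0$ to $1$ [15]. Let $p(z)$ be the smallest positive zero of $p\mapsto D_p(z)$, where $D_p$ is the parabolic cylinder function. The map $z\mapsto p(z)$ is an increasing bijection from $\mathbb R$ onto $(0,\infty)$, and is therefore continuous; see [14].

For $\beta=1$, define
$$\vartheta=\frac{2\gamma(\gamma+1)(1-u)}{u}\,\mathrm{kl}\Big(u,\frac{\gamma u}{\gamma+1}\Big).$$
Lemma 3 shows that $\vartheta\in(0,1)$. Define $z^*$ and $\chi$ by
$$h'(z^*)=\vartheta,\qquad \chi=\frac{1+p(z^*)}{2+p(z^*)}.\tag{3}$$

**Proposition 6.** *Let $\beta=1$ and $\xi>0$. For all sufficiently large $T$ and all $K\ge T^\chi$,*
$$T^{\chi-\xi}\le\mathbb E[\mathrm{Regret}(T,\pi^{\rm IDS})]\le T^{\chi+\xi}.$$

**Example 2 (a uniform prior).** If the means are uniform on $[0,1/2]$, then $\vartheta=2\log(4/3)$. Evaluating (3) numerically gives $z^*\approx-0.263$, $p(z^*)\approx0.80$ and $\chi\approx0.643$.

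We have $\vartheta\to0$ as $u\to1$ with $\gamma$ fixed, and $\vartheta\to1$ as $\gamma\to\infty$ with $u$ fixed. By continuity, every exponent in $(1/2,1)$ occurs.

Expected regret is nondecreasing in $T$, and IDS does not use the horizon. Applying the lower bounds at a shorter horizon gives the following.

**Corollary 1.** *For sufficiently large $K$ and $T$, the expected regret of IDS is at least $c\min\{K,T\}$ if $\beta<1$. If $\beta=1$, it is at least $\min\{K,T^\chi\}^{1-\xi}$, for any fixed $\xi>0$.*

Thus, for $\beta\le1$, IDS is polynomially suboptimal whenever $K$ exceeds $\sqrt T$ by a polynomial factor.

## 6 Conclusion

For the priors studied here, IDS matches the optimal many-armed regret rate exactly when $\beta>1$. Its failure for $\beta\le1$ comes from the cheap information offered by untried arms. Ruling out one more such arm can be a more efficient way to learn about $A^*$ than finishing the test of a promising one.

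Several questions remain. We have not identified the $T^{o(1)}$ factor at $\beta=1$, and we have no upper bound matching Corollary 1 when $K<T^\chi$. It would also be interesting to find a measure of information about $A^*$ that avoids the transition.

## 7 Extension to variance-based IDS

Russo and Van Roy [1] also propose replacing $g_t(a)$ by $\mathrm{Var}_t(\mathbb E_t[\theta_a\mid A^*])$. This changes the critical exponent but leaves the transition in place.

**Proposition 7.** *Propositions 4–6 hold for variance-based IDS, with $\vartheta=\gamma/(\gamma+1)$.*

*Proof.* Replace $\mathrm{kl}(s,s')$ by $(s-s')^2$ throughout the appendices, so that $d(m)=m^2$. Proposition 1 is unchanged. In Appendix C, conditioning on the other arms can only increase the new measure, by Jensen's inequality. The remaining bounds there hold for the squared difference. Lemma 1(d) is immediate, and the function $\mu d(m)/m^2=\mu$ in Lemma 2 is still strictly increasing. In Lemma 3, $\iota_\infty$ becomes $u/\gamma$, while $\iota_0=m_0=u/(\gamma+1)$. Appendices D and E use the information measure only through these results. ∎

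For the uniform prior on $[0,u]$, this gives $\chi\approx0.62$ for every $u<1$.

## Appendix A: Proof of Proposition 1

Drop the subscript $t$, and write $\bar\Delta=\Delta(\pi)$ and $\bar g=g(\pi)$. Every $\Delta(a)$ is positive. The minimal information ratio is finite [1], so $\bar g>0$. Put $\nu=2\bar g/\bar\Delta$.

The derivative of $\Psi$ at $\pi$ toward the point mass at $a$ is nonnegative. This gives
$$g(a)\le\nu\,(\Delta(a)-\bar\Delta/2).$$
Both sides have $\pi$-average $\bar g$, so equality holds on the support of $\pi$. Part (a) follows from $g(a)\ge0$.

Dividing by $\Delta(a)$ gives $\rho(a)\le\nu(1-\bar\Delta/(2\Delta(a)))$, again with equality on the support. This proves (c). It also proves (b), since $\rho(a)\le\nu$ and $\bar\Delta/2\le\delta$.

For (d), let $\rho^*=\max_a\rho(a)$, and let $\Delta'$ be the contribution in question. Then
$$\rho^*\bar\Delta/2\le\bar g=\sum_a\pi(a)\Delta(a)\rho(a)\le\rho^*\Delta'+\rho^*\bar\Delta/4.$$
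Hence $\Delta'\ge\bar\Delta/4$. ∎

## Appendix B: Estimates for a single arm

**Lemma 1.** *The following hold in every state.*

*(a) The posterior probability of $\{X\le x\}$ is at most $C(x/m)^\beta$. For $0\le x\le cm$, we have $Le^{-Cx/m}\le\Lambda(x)\le Cm^{-\beta}$.*

*(b) There is a constant $c_1\in(0,1)$ such that $m_{n+1}\ge c_1m_n$ for either outcome.*

*(c) For $n\ge1$,*
$$\frac{c}{\sqrt n+w^+}\le m\le C\,\frac{\sqrt n+w^-}{n},\qquad L\ge c\,(\sqrt n+w^+)^\beta e^{-C(w^-)^2/n}.$$

*(d) $m^2\le d(m)\le Cm^2\log(n+2)$. If $m\le m_0$, then $d(m)\le Cm^2$.*

*Proof.* The posterior density of $X$ is $x^{\beta-1}e^{\ell(x)}/Z$, where $Z$ is a normalizing constant and
$$\ell(x)=(S+\gamma-1)\log\Big(1-\frac xu\Big)+(n-S)\log\Big(1+\frac x{1-u}\Big).$$
If $\ell_0$ and $Z_0$ correspond to the prior, then $L=Z_0/Z$ and $\Lambda=Le^{\ell-\ell_0}$. With $\lambda=w/v+(\gamma-1)/u$,
$$\ell(0)=0,\quad \ell'(0)=-\lambda,\quad \ell''\le-n\ \text{ on }[0,u),\quad \ell''\ge-C(n+1)\ \text{ on }[0,u/2].\tag{4}$$
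Let $\hat x$ maximize $\ell$ on $[0,u]$, let $\ell^*=\ell(\hat x)$, and let $r=\max\{x\le u:\ell(x)\ge\ell^*-1\}$.

(a) By concavity,
$$\ell(x')\le\ell(x'')+1\qquad\text{for }0\le x'\le x''\le r.\tag{5}$$
Rescaling $[0,x]$ to $[0,r]$ shows that the posterior probability of $\{X\le x\}$ is at most $e(x/r)^\beta$. In particular, $m\ge cr$.

We also have $m\le Cr$. This is clear if $r=u$. Otherwise put $s=r-\hat x>0$. Concavity gives $\ell(x)\le\ell^*-(x-r)/s$ for $x\ge r$, so
$$\int_r^ux^\beta e^{\ell(x)}dx\le Ce^{\ell^*}r^\beta s.$$
Integrating over $[r-s/2,r]$ gives $Z\ge ce^{\ell^*}r^{\beta-1}s$. Hence $m\asymp r$.

Now let $x\le r/2$. By (5), $Z\ge cr^\beta e^{\ell(x)}$. By concavity, $\ell(x)\ge-x/r$. Since $-C\le\ell_0\le0$ on $[0,u/2]$, both bounds on $\Lambda$ follow.

(b) A failure increases $m$. A success replaces $\ell$ by $\tilde\ell=\ell+\log(1-x/u)$. Let $\tilde x$ and $\tilde r$ be the new values of $\hat x$ and $r$. If $\tilde r\ge u/6$, then $\tilde r\ge r/6$. Otherwise concavity gives $\tilde\ell(3\tilde r)\le\tilde\ell(\tilde x)-3$, and so
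$$\ell(3\tilde r)\le\tilde\ell(\tilde x)-3+\log2<\ell(\tilde x)-1.$$
As $3\tilde r>\tilde x$ and $\ell$ is concave, $r\le3\tilde r$. The claim follows from $m\asymp r$.

(c) By (4), $\hat x\le\lambda^-/n$ and $r\le\hat x+\sqrt{2/n}$. For the lower bound on $r$, we may assume $\hat x<u/4$. Then $\ell'(\hat x)=-\lambda^+$, so $\ell(\hat x+s)\ge\ell^*-\lambda^+s-Cns^2$ for $0\le s\le u/4$. Hence $r\ge c/(\sqrt n+\lambda^+)$.

Next, (4) gives $\ell(x)\le(\lambda^-)^2/n-\lambda^+x-nx^2/4$, so
$$Z\le Ce^{(\lambda^-)^2/n}(\sqrt n+\lambda^+)^{-\beta}.$$
Finally, $\lambda^-\le w^-/v$ and $\sqrt n+\lambda^+\asymp\sqrt n+w^+$.

(d) Use $2m^2\le d(m)\le m^2/(\mu(1-\mu))$ and $d(m)\le\log(1/\mu)$. The posterior density of $\theta$ is nondecreasing, up to a constant factor, on $(0,u/(2n+2)]$. The rescaling argument in (a) therefore gives $\mu\ge c/(n+1)$. ∎

We record two tools. First, posterior means and posterior probabilities are nonnegative martingales. If $m_k\le\kappa$, the posterior probability of $\{X\le2\kappa\}$ is at least $1/2$. Doob's inequality and Lemma 1(a) therefore give, conditionally on the first $n$ observations,
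$$\mathbb P\Big(\sup_{k\ge n}m_k>2m_n\Big)\le\frac12,\qquad \mathbb P\big(m_k\le\kappa\text{ for some }k\ge n\big)\le C(\kappa/m_n)^\beta.\tag{6}$$
The same holds with a finite stopping time in place of $n$.

Second, let $\bar{\mathbb P}$ be the law of an arm's rewards when $\theta=u$. For a stopping time $\sigma$ and an event $E\subseteq\{\sigma<\infty\}$ determined by the first $\sigma$ rewards,
$$\mathbb P(E)=\bar{\mathbb E}\big[L_\sigma^{-1}\mathbf 1_E\big].\tag{7}$$

Call a state with $S=n$ a *streak*.

**Lemma 2.** *Along a streak, $m_n$ decreases to zero and $\bar L_n=L_n\ge1$. For $n\ge1$,*
$$\frac{m_n^2}{L_nd(m_n)}<\frac{m_0^2}{d(m_0)}.$$
*If $\beta\ge1$, then $\iota_n$ is strictly increasing along a streak.*

*Proof.* Put $j=\gamma+n$. Then $m_n=u\beta/(j+\beta)$, $\mu_n=uj/(j+\beta)$ and $L_{n+1}/L_n=u/\mu_n$. Also, $\Lambda$ is nonincreasing in $x$. This proves the first assertions.

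With $s_\zeta=(1-\zeta)\mu+\zeta u$,
$$\frac{\mu\,d(m)}{m^2}=\int_0^1(1-\zeta)\,\frac{\mu}{s_\zeta}\,\frac1{1-s_\zeta}\,d\zeta,$$
which is strictly increasing in $\mu$. For $n\ge1$ we have $L_n\ge u/\mu_0>\mu_n/\mu_0$, and the displayed inequality follows.

Finally, write $\iota=(Lm/\mu)\cdot(\mu d(m)/m^2)$. Each success multiplies the first factor by $(j+\beta)/(j+1)$ and strictly increases the second. ∎

**Lemma 3.** *Let $\beta=1$ and $\iota_\infty=1/(2\gamma(1-u))$. Along any sequence of states with $n\to\infty$ and $z_n\to z\in[-\infty,\infty]$, we have $\iota\to\iota_\infty h'(z)$, where $h'(-\infty)=0$ and $h'(\infty)=1$. Moreover, $\vartheta=\iota_0/\iota_\infty\in(0,1)$.*

*Proof.* Here $Z_0=u/\gamma$, and
$$\iota=\frac u\gamma\cdot\frac{d(m)}{m^2}\cdot\frac mZ,\qquad \frac mZ=\frac{\int xe^{\ell(x)}dx}{\big(\int e^{\ell(x)}dx\big)^2}.$$
The last ratio is invariant under rescaling of $x$. If $z>-\infty$, Lemma 1(c) gives $m\to0$, so $d(m)/m^2\to1/(2v)$.

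If $z$ is finite, then $\ell(s\sqrt{v/n})\to-zs-s^2/2$, and (4) justifies dominated convergence. We have
$$\int_0^\infty e^{-zs-s^2/2}ds=\frac1{h(z)},\qquad \int_0^\infty se^{-zs-s^2/2}ds=1-\frac z{h(z)}.$$
Hence $m/Z\to h'(z)$.

If $z=\infty$, then $n/\lambda^2\to0$. By (4), $\ell(s/\lambda)\to-s$ and $\ell(s/\lambda)\le-s$. Hence $m/Z\to1$.

If $z=-\infty$, then eventually $\sqrt n\le-\lambda\le Cn$, and $\lambda^2/n\to\infty$. By (4), $\ell(x)\ge|\lambda|x/2$ for $x\le c|\lambda|/n$. Thus $Z\ge c(|\lambda|/n)e^{c\lambda^2/n}$, while $m\le C|\lambda|/n$. It follows that $m/Z\le Ce^{-c\lambda^2/n}$. The factor $d(m)/m^2$ is bounded unless $m>m_0$. In that case it is at most $C\log(n+2)$, and $|\lambda|\ge cn$. In either case $\iota\to0$.

The identity $\vartheta=\iota_0/\iota_\infty$ follows from $m_0=u/(\gamma+1)$. Along a streak $z_n\to\infty$, so Lemma 2 gives $\iota_0<\iota_\infty$. ∎

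Fix $z_-<z^*<z_+$ and write $p_\pm=p(z_\pm)$. By Lemma 3 and compactness of $[-\infty,\infty]$, there are $\eta\in(0,1)$ and $n_0\ge1$ such that, for $n\ge n_0$,
$$z_n>z_+\ \Rightarrow\ \iota_n\ge(1+\eta)\iota_0,\qquad z_n\le z_-\ \Rightarrow\ \iota_n\le(1-\eta)\iota_0.\tag{8}$$

## Appendix C: Proof of Proposition 2

Let $G(x)=\mathbb P_t(\min_bX_b>x)$ and $B=B_t=\int G\,dF\le1$. Let $k\ge K/2$ be the number of untried arms. The function $G/(1-F)^k$ is nonincreasing. Hence $G(x)\ge G(y)e^{kF(y)/2}$ whenever $F(x)\le F(y)/2$, and
$$\omega:=G(y)/B\le2Ke^{-(\log K)^2/4}.$$
This is smaller than every power of $1/K$. In particular, $\mathbb E_t\min_bX_b\le y+G(y)\le2y$. Since $\Delta_t(a)=m-\mathbb E_t\min_bX_b$, the first claim follows.

Fix an arm $a$ with $m\ge\bar y$, so that $\Delta_t(a)=(1-o(1))m$. Let $F_a$ be the posterior distribution function of $X_a$, and let $M=\min_{b\ne a}X_b$. Lemma 1(a) gives $F_a(y)=o(1)$. Therefore, uniformly for $x\le y$,
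$$\mathbb P_t(M>x)=\frac{G(x)}{1-F_a(x)}=(1+o(1))\,G(x).\tag{9}$$

**Proof of (1).** The reward $Y_{t,a}$ is independent of the other shortfalls, so conditioning on them can only increase its mutual information with $A^*$. Given those shortfalls, knowing $A^*$ is equivalent to knowing whether $X_a<M$.

Put $q=F_a(M)$. Let $m^<$ and $m^>$ be the conditional means of $X_a$ below and above $M$. The conditional information is
$$q\,\mathrm{kl}(u-m^<,\mu)+(1-q)\,\mathrm{kl}(u-m^>,\mu).\tag{10}$$
It is always at most $1$, and its first term is at most $q\,d(m)$. Since $(1-q)(m^>-m)=q(m-m^<)\le qm$, its second term is at most
$$\frac{q^2m^2}{(1-q)\,\mu\,(1-u)}.$$

After one more success, the posterior probability of $\{X_a\le y\}$ would be at least $(u-y)F_a(y)/\mu$. Lemma 1(a) and (b) thus give $F_a(y)/\mu=o(1)$. So (10) is at most $(1+o(1))\,q\,d(m)$ on $\{M\le y\}$. Averaging over $M$ and using (9),
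$$g_t(a)\le(1+o(1))\,d(m)\int_0^y\Lambda G\,dF+2G(y)\le B\big[(1+o(1))\bar L\,d(m)+2\omega\big].$$
Divide by $\Delta_t(a)$ and note that $\omega/m\le\omega/\bar y=o(1)$.

**Proof of (2).** By Lemma 1(a), $\Lambda\ge(1-o(1))L$ on $[0,y]$. Hence
$$\alpha:=\mathbb P_t(A^*=a)\ge\int_0^y\Lambda G\,dF\ge(1-o(1))LB.$$
As $L\ge1$,
$$\bar x:=\mathbb E_t[X_a\mid A^*=a]\le y+\mathbb P_t(M>y)/\alpha\le y+4\omega=o(m).$$
Now
$$g_t(a)=\sum_b\mathbb P_t(A^*=b)\,\mathrm{kl}\big(\mathbb E_t[\theta_a\mid A^*=b],\mu\big)\ge\alpha\,\mathrm{kl}(u-\bar x,\mu).$$
For $m\le m_0$, the derivative of $\mathrm{kl}(\cdot,\mu)$ at $u$ is at most $Cm$. By convexity, $\mathrm{kl}(u-\bar x,\mu)\ge d(m)-Cm\bar x=(1-o(1))d(m)$. This proves (2).

For an untried arm $\Lambda\equiv1$, which gives the last assertion. ∎

## Appendix D: Proofs of the upper bounds

### D.1 A general bound

Let $\beta\ge1$. By Lemma 2, we may fix $\eta>0$ such that every streak with $n\ge1$ has $\iota_n\ge(1+\eta)\iota_0$. When $\beta=1$, take $\eta$ small enough that (8) also holds.

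For $\varepsilon\in(0,m_0)$, let $\sigma_\varepsilon=\min\{n:m_n\le\varepsilon\}$ and
$$E_\varepsilon=\big\{\sigma_\varepsilon<\infty,\ \text{and } m_n\le m_0,\ \iota_n\ge(1+\eta)\iota_0\text{ for all }1\le n<\sigma_\varepsilon\big\}.$$
Call an arm an *$\varepsilon$-keeper* if its reward sequence satisfies $E_\varepsilon$ and has $m_n\le2\varepsilon$ for all $n\ge\sigma_\varepsilon$. Let $q_\varepsilon$ be the probability of being an $\varepsilon$-keeper. Lemma 1(a) and (b) give $L_{\sigma_\varepsilon}\le C\varepsilon^{-\beta}$. By (6) and (7),
$$q_\varepsilon\ge\tfrac12\mathbb P(E_\varepsilon)\ge c\,\varepsilon^\beta\,\bar{\mathbb P}(E_\varepsilon).\tag{11}$$

**Lemma 4.** *Let $K$ be sufficiently large and $\varepsilon\ge\bar y$. If arm $j\le K/2$ is an $\varepsilon$-keeper, then under IDS, $\delta_t\le2\varepsilon$ from the period in which arm $j+1$ is first tried.*

*Proof.* Consider that period, and suppose arm $j$ has $n<\sigma_\varepsilon$ observations. Then $\bar y<m_n\le m_0$ and $\iota_n\ge(1+\eta)\iota_0$. Since $d(m)/m$ is increasing, $L_n\ge1$.

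By Proposition 2, arm $j$ has a strictly larger value of $\rho_t$ than an untried arm. Its regret is no larger. Proposition 1(c) then gives untried arms probability zero, a contradiction. So $n\ge\sigma_\varepsilon$, and arm $j$ has $m\le2\varepsilon$ from then on. ∎

**Lemma 5.** *Let $r_n=\sqrt{\log(n+2)/n}$. For sufficiently large $K$ and $\bar y\le\varepsilon<m_0$,*
$$\mathbb E[\mathrm{Regret}(T,\pi^{\rm IDS})]\le4\varepsilon T+T(1-q_\varepsilon)^{\lfloor K/2\rfloor}+\frac C{q_\varepsilon}\Big(1+Ty^{\beta+1}+\sum_{n=1}^Tr_n^{\beta+1}\Big).$$

*Proof.* Extend the arms to an infinite i.i.d. sequence, and let $J$ be the first $\varepsilon$-keeper. By Proposition 1(a), periods with $\delta_t\le2\varepsilon$ contribute at most $4\varepsilon T$. By Lemma 4, a period with $\delta_t>2\varepsilon$ and more than $K/2$ tried arms can occur only if $J>K/2$. Such periods contribute at most the second term.

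In the remaining periods, Proposition 2 applies to every arm, and $A_t\le J$ by Lemma 4. By (1), any arm counted in Proposition 1(d) has $\bar L\,d(m)/m\ge\iota_0/8$. Define, for each arm,
$$Q=\sum_{n=0}^{T-1}m_n\mathbf 1_{H_n},\qquad H_n=\{\bar L_n\,d(m_n)/m_n\ge\iota_0/8\}.$$
By Proposition 1(d) and Wald's identity, the remaining periods contribute at most
$$4\,\mathbb E\sum_{j\le J}Q_j=4\,\mathbb E[Q]/q_\varepsilon.$$

It remains to bound $\mathbb E[Q]$. Let $n\ge1$, and let $S_n$ count the successes among the first $n$ rewards. Then $\mathbb E[m_n\mathbf 1_{H_n}]=\mathbb E[X\mathbf 1_{H_n}]$, which is at most
$$\mathbb E[X\mathbf 1\{X\le y+2r_n\}]+\mathbb P\Big(X>y+2r_n,\ \frac{S_n}n\ge u-y-r_n\Big)+\mathbb P\Big(H_n,\ \frac{S_n}n<u-y-r_n\Big).$$
The first term is at most $C(y^{\beta+1}+r_n^{\beta+1})$. The second is at most $(n+2)^{-2}$ by Hoeffding's inequality.

On the third event, $\Lambda$ is increasing on $[0,y]$. Lemma 1(d) then gives $\Lambda(y)=\bar L_n\ge c/\log(n+2)$. Now $\Lambda(y)$ is the likelihood ratio of the law with $\theta=u-y$ against the marginal law of the rewards. Changing measure and applying Hoeffding's inequality bounds the third term by $C(n+2)^{-2}\log(n+2)$. Summing over $n$ proves the lemma. ∎

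### D.2 Proof of Proposition 4

Under $\bar{\mathbb P}$, condition on the first $n_1$ rewards being successes. The later increments of $w_n$ form a centered random walk. By the law of the iterated logarithm, with conditional probability at least $1/2$,
$$w_n^-\le C\sqrt{n\log\log(n+16)}\qquad\text{for all }n\ge n_1,$$
where $C$ does not depend on $n_1$. On this event, Lemma 1(c) and (d) give, for $n\ge n_1$,
$$m_n\le C\sqrt{\frac{\log\log(n+16)}n},\qquad \iota_n\ge L_nm_n\ge\frac{c\,n^{(\beta-1)/2}}{(\log(n+16))^{C}}.$$
Since $\beta>1$, we can fix $n_1$ so that these bounds imply $m_n\le m_0$ and $\iota_n\ge(1+\eta)\iota_0$ for all $n\ge n_1$. Lemma 2 covers $1\le n\le n_1$.

Thus $\bar{\mathbb P}(E_\varepsilon)\ge u^{n_1}/2$ for every $\varepsilon$, and (11) gives $q_\varepsilon\ge c\varepsilon^\beta$.

Apply Lemma 5 with $\varepsilon=T^{-1/(\beta+1)}$. For $K\ge T$ and large $T$, we have $\varepsilon\ge\bar y$ and $Ty^{\beta+1}=o(1)$, and the second term of the lemma is $o(1)$. The series $\sum_nr_n^{\beta+1}$ converges. The bound is therefore $CT^{\beta/(\beta+1)}$. ∎

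### D.3 Proof of the upper bound in Proposition 6

**Fact 1** (Theorems 1 and 3 of [14]). *Let $U_k$ be a random walk started at zero, with bounded i.i.d. steps of mean zero and variance one. Fix $z\in\mathbb R$, $b\ge0$ and $a>z\sqrt b$. As $n\to\infty$,*
$$n^{p(z)/2}\,\mathbb P\big(a+U_k>z\sqrt{b+k}\text{ for all }1\le k\le n\big)$$
*converges to a finite limit. The limit is positive if $b$ and $a/\sqrt b$ are sufficiently large.*

Under $\bar{\mathbb P}$, the process $w_n/\sqrt v$ is such a walk. Fix a large $n_1\ge n_0$. Consider the event that the first $n_1$ rewards are successes and that $z_k>z_+$ for $n_1\le k\le n$. By Fact 1, it has $\bar{\mathbb P}$-probability at least $cn^{-p_+/2}$.

On this event, Lemma 1(c) gives $m_k\le C/\sqrt k\le m_0$ for $n_1\le k\le n$. By Lemma 2 and (8), the event implies $E_\varepsilon$ once $n\ge C\varepsilon^{-2}$. So (11) gives
$$q_\varepsilon\ge c\,\varepsilon^{1+p_+}.\tag{12}$$

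Apply Lemma 5 with $\varepsilon=(T^{-\chi}\log^2T)^{1/(1+p_+)}$. Since $K\ge T^\chi$ and $\chi>1/2$, for large $T$ we have $\varepsilon\ge\bar y$, $Ty^2=o(1)$ and $q_\varepsilon K\ge c\log^2T$. Also $\sum_{n\le T}r_n^2\le C\log^2T$. The expected regret is therefore at most
$$CT^{1-\chi/(1+p_+)}\log^2T+CT^\chi.$$
As $z_+\downarrow z^*$, the first exponent tends to $1-1/(2+p(z^*))=\chi$. ∎

## Appendix E: Proofs of the lower bounds

**Lemma 6.** *Let $N\le K/2$ and $4y\le\kappa<m_0$. Suppose that under some policy, with probability at least $c_0$, every arm has $m>\kappa$ in every period $t\le T$ that begins with fewer than $N$ tried arms. Then the expected regret is at least $\frac{c_0}2\min\{Nm_0,T\kappa\}$.*

*Proof.* Work on the stated event and use the first claim of Proposition 2. If $N$ arms are tried, each of their first plays has $\Delta_t(A_t)\ge m_0/2$. Otherwise, every period has $\Delta_t(A_t)\ge\kappa/2$. ∎

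### E.1 Proof of Proposition 5

Consider periods with at most $K/2$ tried arms. By Lemma 1, an arm with $\bar y\le m\le m_0$ has $\bar L\,d(m)/m\le Cm^{1-\beta}$.

Since $\beta<1$, Proposition 2 gives a constant $m_*\in(0,m_0)$ with the following property for large $K$. Any arm with $\bar y\le m\le m_*$ has at most half the value of $\rho_t$ of an untried arm. By Proposition 1(b),
$$\text{such an arm is played only if }\Delta_t(a)\le2\delta_t.\tag{13}$$
Fix $n_1$ so that a streak of length $n_1$ has posterior mean shortfall $\varepsilon\le c_1m_*/8$.

**Step 1: IDS begins with this streak with probability at least $c$.** Suppose only arm 1 has been tried, and it has a streak of length $n<n_1$. By Proposition 2 and Lemma 2, as $K\to\infty$ the pair $(\Delta_t,g_t/B_t)$ tends to $(m_n,L_nd(m_n))$ for arm 1. For every other arm it tends to $(m_0,d(m_0))$.

If $\pi_t(1)$ tended to zero along a subsequence, then $B_t\Psi_t(\pi_t)$ would tend to $m_0^2/d(m_0)$. By Lemma 2, playing arm 1 alone gives a strictly smaller limit, contradicting optimality. So $\pi_t(1)\ge c$ for all large $K$. Each further success has probability at least $\mu_0$, which proves the claim.

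**Step 2: no other arm catches up.** Condition on the event in Step 1. By (6), there is a constant $\kappa\in(0,\varepsilon)$ such that, with probability at least $1/4$, arm 1 has $\kappa<m_n\le2\varepsilon$ for all $n\ge n_1$. Then $\delta_t\le2\varepsilon$ for all $t>n_1$.

By induction, every other arm keeps $m>c_1m_*$. An arm with $m>m_*$ still has $m>c_1m_*$ after one play, by Lemma 1(b). An arm with $c_1m_*<m\le m_*$ has
$$\Delta_t(a)\ge c_1m_*-2y>4\varepsilon\ge2\delta_t,$$
so by (13) it is not played.

Lemma 6 with $N=\lfloor K/2\rfloor$ now gives expected regret at least $cT$. ∎

### E.2 Proof of the lower bound in Proposition 6

Put $b_0=1-p_-/(1+p_+)$, so that $1/(1+p(z^*))<b_0<1$. Fix $b\in(b_0,1)$, and define
$$N=\lfloor T^{1/(1+b)}\rfloor,\qquad \kappa=N^{-b},\qquad \varepsilon_j=\Big(\frac{\log^2j}{j}\Big)^{1/(1+p_+)},\qquad \varepsilon_j'=\frac{8\varepsilon_j}\eta.$$
Let $j_0$ be a large constant. Since $1/(1+b)<\chi$ and $b>1/(1+p_+)$, for large $T$ we have $N\le K/2$ and $4\bar y\le\kappa\le\varepsilon_j$ for $j_0\le j\le N$. We consider only periods that begin with fewer than $N$ tried arms.

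**Step 1: earlier arms set a standard.** Let $\mathcal G$ be the event that, for every $j_0\le j\le N$, one of the arms $1,\dots,j-1$ is an $\varepsilon_j$-keeper. By (12), for large $j_0$,
$$\mathbb P(\mathcal G^c)\le\sum_{j\ge j_0}e^{-c\log^2j}\le\frac14.$$
On $\mathcal G$, Lemma 4 gives $\delta_t\le2\varepsilon_j$ once arm $j$ has been tried.

**Step 2: an arm that crosses the boundary too early is dropped.** Fix $j_0\le j\le N$. On the reward sequence of arm $j$, define
$$\sigma=\min\{n:m_n\le\varepsilon_j'\},\qquad \tau=\min\{n\ge n_0:z_n\le z_-\}.$$
Say that the arm *passes* if $\sigma<\infty$ and $\sigma\le\tau$.

The steps of $w_n$ are bounded, so $w_n^-\le C\sqrt n$ for $1\le n\le\tau$. By Lemma 1(c), for these $n$,
$$w_n^-\le C/m_n,\qquad L_n\ge c/m_n.\tag{14}$$

Suppose that $\mathcal G$ holds and that arm $j$ reaches $\tau$ observations with $\tau<\sigma$. The function $\log\Lambda$ is concave with derivative $-w/v$ at zero. Since $m_\tau>\varepsilon_j'\ge\bar y$, (14) gives
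$$\bar L_\tau\le L_\tau e^{w_\tau^-y/v}=(1+o(1))L_\tau.$$
By (1) and (8), $\rho_t(j)/B_t\le(1-\eta)\iota_0+o(1)$ for as long as the arm stays in this state.

On the other hand, $\delta_t/\Delta_t(j)\le2\varepsilon_j/(\varepsilon_j'/2)=\eta/2$. By Proposition 1(b), playing the arm would require $\rho_t(j)/B_t\ge(1-\eta/2)\iota_0-o(1)$. So it is not played again.

Hence, on $\mathcal G$, an arm that does not pass always has $m>\varepsilon_j'\ge\kappa$.

**Step 3: passing is unlikely.** Write $\varepsilon'=\varepsilon_j'$, which is small because $j_0$ is large. Put $n'=\lfloor(\varepsilon'\log(1/\varepsilon'))^{-2}\rfloor$. By (7) and (14),
$$\mathbb P(\text{arm }j\text{ passes})\le C\varepsilon'\big[\bar{\mathbb P}(\tau>n')+\bar{\mathbb P}(\sigma\le n')\big].$$
Conditioning on the finitely many possible values of $w_{n_0}$ and applying Fact 1 gives $\bar{\mathbb P}(\tau>n')\le C(n')^{-p_-/2}$.

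If $\sigma\le n'$, then Lemma 1(c) forces $\max_{n\le n'}w_n\ge c/\varepsilon'$. By Hoeffding's maximal inequality, this has $\bar{\mathbb P}$-probability at most $e^{-c\log^2(1/\varepsilon')}$. Therefore
$$\mathbb P(\text{arm }j\text{ passes})\le C\varepsilon'\big(\varepsilon'\log(1/\varepsilon')\big)^{p_-}.$$

**Step 4: no arm reaches $\kappa$.** If arm $j$ passes, then $m_\sigma\ge c_1\varepsilon_j'$ by Lemma 1(b). By (6), the conditional probability that its reward sequence ever gives $m_n\le\kappa$ is at most $C\kappa/\varepsilon_j'$. For an arm $j<j_0$, the unconditional probability is at most $C\kappa$.

A union bound shows that the probability of any of these events is at most
$$C\kappa\Big[j_0+\sum_{j=j_0}^N\big(\varepsilon_j'\log(1/\varepsilon_j')\big)^{p_-}\Big]\le CN^{b_0-b}(\log N)^C=o(1).$$
Together with Steps 1 and 2, this verifies the hypothesis of Lemma 6 with $c_0=1/2$. The expected regret is therefore at least
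$$c\min\{N,TN^{-b}\}\ge cT^{1/(1+b)}.$$
By taking $z_\pm$ close to $z^*$, we may take $b$ arbitrarily close to $1/(1+p(z^*))$. The exponent $1/(1+b)$ then approaches $\chi$. ∎

## Appendix F: Proof of Proposition 3

**Lower bound for every policy.** Take $N=\lceil T^{\beta/(\beta+1)}\rceil$ and $\kappa=cN^{-1/\beta}$, with $c$ small. By (6), with probability at least $1/2$, none of the first $N$ reward sequences ever gives $m_n\le\kappa$. For $K\ge T$ and large $T$, Lemma 6 applies and gives the bound.

**Thompson sampling.** The probability of playing a previously tried arm in period $t$ equals the probability that $A^*$ has been tried. This is at most $(t-1)/K$. So each of the first $\lfloor T/2\rfloor$ periods has expected regret at least $(m_0-2y)/2$.

**Upper bound for $\beta\le1$.** Play arms one after another, discarding the current arm when $S/n<u-2\sqrt{\log T/n}$. If all arms are discarded, play arbitrarily.

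By Hoeffding's inequality, an arm with $X\le T^{-1/2}$ would be discarded within $T$ plays with probability at most $1/T$. So each arm, with probability $q\ge cT^{-\beta/2}$, both has $X\le T^{-1/2}$ and survives $T$ plays.

Hoeffding's inequality also shows that an arm with shortfall $X$ lasts at most $9\log T/X^2+2$ plays in expectation, when plays are capped at $T$. By Wald's identity, the expected regret is at most
$$\sqrt T+T(1-q)^K+\frac{C\log T}q\int_{T^{-1/2}}^ux^{\beta-2}dx\le C\sqrt T\log^2T.$$
∎
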